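# Implicit Manifolds that No Finite Discriminator Can Enforce

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the manifold learning property of the Jensen-Shannon divergence survives at finite capacity. We exhibit a planar arc, generated by three sigmoid neurons, at which the neural Jensen-Shannon distance is bounded by a power of the Wasserstein distance. This holds for every finite discriminator built from the standard non-periodic operations, with no restriction on its weights. We then classify generic layered generators. For sigmoid generators, some finite discriminator forces the learned manifold to overlap the data manifold if and only if the layer widths never decrease. For SiLU generators, none does. The results are unconditional, and the data distribution is always realizable by the generator.

## 1. Introduction

A generative model for low-dimensional data has to learn a manifold as well as a distribution on it. Lui, Cao, Gazeau and Zhang (2017) call the learned manifold $\mathcal M_\theta$ and the data manifold $\mathcal M_r$ *positively aligned* if their intersection has positive measure. They show that a Jensen-Shannon divergence below $\log 2$ forces positive alignment, whereas a small Wasserstein distance does not. A Generative Adversarial Network (GAN), however, sees the divergence only through a finite discriminator. They therefore ask whether their theorem persists at finite capacity, and for which neural net distances.

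Two kinds of failure are easy to obtain. A generator much larger than the discriminator can fool it with a finitely supported distribution (Arora et al., 2017). Uniformly Lipschitz discriminators give a weakly continuous loss (see Liu et al., 2017). This paper considers the setting most favourable to alignment: the generator is fixed first and represents the data exactly, and the discriminator may then have any finite size and unbounded weights. Such a discriminator can resolve a segment or a circle at every scale. We show that it cannot resolve the arc

$$G(z)=\big(\sigma(z)+\sigma(\sqrt2\,z),\ \sigma(z)+\sigma(\sqrt3\,z)\big),\qquad z\in[0,1],\tag{1}$$

where $\sigma(z)=1/(1+e^{-z})$. We also determine which sigmoid and SiLU architectures generically behave in this way.

The closest positive result is due to Bai, Ma and Risteski (2019), who build discriminators by inverting the generator layer by layer. We use their idea for the positive half of our classification. The negative half shows that their kind of invertibility assumption is needed for exact alignment. The closest negative result is due to Chen et al. (2022), who fool Lipschitz ReLU discriminators of polynomial size under a cryptographic assumption. Their generated distribution is far from the data in Wasserstein distance. Ours is only far in Jensen-Shannon divergence, but we need no hardness assumption, and one data distribution defeats all sizes.

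Fixed architectures with standard activations are known not to approximate every function (Yarotsky, 2021), and tubes around their decision boundaries have small ambient volume (Lezeau and Lotz, 2026). Neither fact decides whether these boundaries can converge to a given neural curve. The difficulty is that fixed architectures are not closed under limits (Petersen et al., 2021), so it is not enough to rule out exact equations for the curve.

## 2. Preliminaries and Definitions

Let $\varphi$ be the sigmoid $\sigma(y)$ or the SiLU $y\sigma(y)$, applied coordinatewise. Tanh networks are reparametrized sigmoid networks, so they are covered too. A generator with widths $m_0=k,m_1,\dots,m_L,m_{L+1}=n$, where $L\ge1$, is given by

$$h_0=z,\qquad h_i=\varphi(W_ih_{i-1}+b_i),\qquad G_\theta(z)=W_{L+1}h_L+b_{L+1}.$$

Let $\Theta$ be the set of parameters whose weight matrices have full rank. For $z$ uniform on $[0,1]^k$, write $\mathbb Q_\theta$ for the law of $G_\theta(z)$ and $\mathcal M_\theta=G_\theta([0,1]^k)$ for its support. The data distribution is $\mathbb P_r=\mathbb Q_{\theta_r}$, with support $\mathcal M_r$. Hausdorff measure is denoted by $\mathcal H^k$, and $B(x,\tau)$ is an open ball.

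**Definition 2.1 (Finite architecture).** A *finite architecture* is a fixed finite acyclic circuit whose inputs are a point $x$ and finitely many real weights. Each gate is a semialgebraic function, $\exp$, $\arctan$, $\operatorname{erf}$, or $\log$ (extended by $0$ to $(-\infty,0]$). We identify the architecture with the family of functions of $x$ obtained from all values of the weights. It is a *discriminator class* if its values lie in $[0,1]$.

This includes ReLU, sigmoid, tanh, softplus, ELU, SiLU and GELU networks, pooling, normalization and softmax attention. It also includes exact division and exact equality tests.

For a discriminator class $\mathcal F$, put

$$\widehat{\mathrm{JSD}}_{\mathcal F}(\mathbb P,\mathbb Q)=\sup_{D\in\mathcal F}\tfrac12\big(\mathbb E_{\mathbb P}\log 2D+\mathbb E_{\mathbb Q}\log 2(1-D)\big),$$

$$d_{\mathcal F}(\mathbb P,\mathbb Q)=\sup_{D\in\mathcal F}|\mathbb E_{\mathbb P}D-\mathbb E_{\mathbb Q}D|.$$

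The first quantity is normalized so that the supremum over all measurable $D$ is the Jensen-Shannon divergence $\mathrm{JSD}$ (Goodfellow et al., 2014). Since $\log y\le y-1$, we have $\widehat{\mathrm{JSD}}_{\mathcal F}\le d_{\mathcal F}$. We write $\mathcal W_1$ for the Wasserstein distance.

**Definition 2.2 (Finite capacity minimal common support; Lui et al., 2017).**

$$\mathrm{FMCS}^\alpha_{\mathcal F}(\mathbb P_r)=\inf\big\{\mathcal H^k(\mathcal M_r\cap\mathcal M_\theta):\ \theta\in\Theta,\ \widehat{\mathrm{JSD}}_{\mathcal F}(\mathbb P_r,\mathbb Q_\theta)\le\alpha\big\}.$$

## 3. Sample Quality

For the true divergence, the minimal common support is positive for every $\alpha<\log2$. We ask whether a finite discriminator can achieve this for even one $\alpha>0$. We use two assumptions.

**Assumption A:** $m_i>k$ for $1\le i\le L+1$.

**Assumption B:** In each weight matrix of $\theta_r$, the rows are linearly independent over the rationals and all maximal minors are nonzero.

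Assumption B holds for almost every $\theta_r$. The first theorem says that a narrowing output layer makes every finite discriminator as weak as a power of the Wasserstein distance.

**Theorem 3.1.** *Let Assumptions A and B hold, and let $m_L>n$. For every discriminator class $\mathcal F$ there are $C,\kappa>0$ such that, for every distribution $\mathbb Q$ on $\mathbb R^n$,*

$$\widehat{\mathrm{JSD}}_{\mathcal F}(\mathbb P_r,\mathbb Q)\le d_{\mathcal F}(\mathbb P_r,\mathbb Q)\le C\,\mathcal W_1(\mathbb P_r,\mathbb Q)^\kappa .$$

The generator (1) has widths $(1,3,2)$ and satisfies these hypotheses. Its image is the graph of an analytic function, and $\mathbb P_r$ has a bounded positive density on it. Adding $(0,\tau)$ to the output bias gives a disjoint arc, so the true divergence is $\log2$ for every $\tau>0$. Yet for each finite architecture the neural divergence is $O(\tau^\kappa)$, even though the discriminator's weights are re-optimized for every $\tau$.

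The next theorem identifies the generators for which alignment can be enforced.

**Theorem 3.2.** *Let Assumption A hold.*

*(a) Suppose that $\varphi$ is the sigmoid and $m_1\le\dots\le m_{L+1}$. There is a discriminator class $\mathcal F$ with $\widehat{\mathrm{JSD}}_{\mathcal F}(\mathbb P_r,\mathbb Q_\theta)=\mathrm{JSD}(\mathbb P_r,\mathbb Q_\theta)$ for all $\theta_r,\theta\in\Theta$. For this class, $\mathrm{FMCS}^\alpha_{\mathcal F}(\mathbb P_r)>0$ whenever $0\le\alpha<\log2$.*

*(b) Suppose that $\varphi$ is the sigmoid and $m_l>m_{l+1}$ for some $l$, or that $\varphi$ is the SiLU. For almost every $\theta_r$ there is a sequence $\theta_i\to\theta_r$, changing only one bias vector, with*

$$\mathcal H^k(\mathcal M_r\cap\mathcal M_{\theta_i})=0,\qquad \mathrm{JSD}(\mathbb P_r,\mathbb Q_{\theta_i})=\log2,$$

*such that $d_{\mathcal F}(\mathbb P_r,\mathbb Q_{\theta_i})\to0$ for every discriminator class $\mathcal F$. In particular, $\mathrm{FMCS}^\alpha_{\mathcal F}(\mathbb P_r)=0$ for every $\mathcal F$ and every $\alpha>0$.*

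Generically, then, the alignment theorem either survives at every level below $\log2$ or fails at every positive level. The failure is also visible on finite samples.

**Corollary 3.1.** *In case (b), fix $\mathcal F$ and $\alpha>0$. For all large $i$, the empirical distributions of i.i.d. samples almost surely satisfy $\widehat{\mathrm{JSD}}_{\mathcal F}(\widehat{\mathbb P}_r,\widehat{\mathbb Q}_{\theta_i})\le\alpha$ once the samples are large enough. Almost surely, no generated sample lies on $\mathcal M_r$.*

## 4. Decision Boundaries and Discriminator Size

### 4.1 The tube bound

The negative results come from one geometric fact: no decision boundary of a fixed architecture stays close to much of the manifold.

**Proposition 4.1.** *Let Assumption B hold. Define $Y:[0,1]^k\to\mathbb R^d$ from $\theta_r$ in one of two ways:*

*(i) $Y=W_{l+1}h_l+b_{l+1}$, where $l\ge1$ and $m_l>m_{l+1}$;*

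*(ii) $Y=h_L$, where $\varphi$ is the SiLU.*

*For every $\{0,1\}$-valued finite architecture there are $C,\kappa>0$ such that each of its members $D$ satisfies, for all $\tau>0$,*

$$\Pr_z\big[D\text{ is not constant on }B(Y(z),\tau)\big]\le C\tau^\kappa.$$

### 4.2 The exponent

The exponent cannot be independent of the architecture. In the worst case it decays at least exponentially with the size.

**Proposition 4.2.** *Let $\mathbb P_r$ be given by (1), and let $\mathbb Q_\tau$ be its translate by $(0,\tau)$. For every $j\ge1$ there is a discriminator class $\mathcal F_j$, with $O(j)$ arithmetic, comparison and exponential gates, such that*

$$\widehat{\mathrm{JSD}}_{\mathcal F_j}(\mathbb P_r,\mathbb Q_\tau)\ge c\,\tau^{2^{-j}}\qquad(0<\tau<1),$$

*where $c>0$ is absolute. Hence the exponent in Theorem 3.1 satisfies $\kappa\le2^{-j}$ for $\mathcal F_j$.*

## 5. Discussions and Future Work

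This paper separates generating a manifold from recognizing it. Three neurons generate (1), and no finite architecture recognizes it at all scales. The obstruction concerns exact alignment: by Proposition 4.2, a prescribed shift $\tau$ is detected at a constant loss level with $O(\log\log(1/\tau))$ gates. Our proof gives no explicit $C$ or $\kappa$, and a matching lower bound on the number of gates remains open.

Some restriction on the gates is necessary. A gate that inverts the first coordinate of (1) would recognize the arc, and fixed networks with $\sin$ and $\arcsin$ approximate all continuous functions on a cube (Yarotsky, 2021).

Some restriction on $\theta_r$ is also necessary, since replacing $\sqrt2$ and $\sqrt3$ by rationals makes the arc semialgebraic. This does not rescue a given discriminator. By the triangle inequality for $d_{\mathcal F}$, each fixed $\mathcal F$ still fails at each fixed level $\alpha>0$ for all weights close enough to those of (1).

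It would be interesting to extend the classification to convolutional generators, whose shared weights can violate Assumption B, and to discriminators with implicit layers.

# Supplementary Materials

## 6. Proofs

The results of Section 3 are deduced from Proposition 4.1, whose proof does not use them.

### Theorem 3.1 in the main paper

*Proof.* Let $Y$ be as in Proposition 4.1, and let $\mu$ be the law of $Y(z)$. We show that every discriminator class on $\mathbb R^d$ satisfies

$$d_{\mathcal F}(\mu,\mu')\le C\,\mathcal W_1(\mu,\mu')^\kappa\qquad\text{for all }\mu'.\tag{2}$$

The theorem is case (i) with $l=L$.

We may assume that $w=\mathcal W_1(\mu,\mu')$ lies in $(0,1)$. The functions $\mathbf 1\{D>a\}$ form one finite architecture, with $a$ as an extra weight. As in Billingsley and Topsøe (1967), we control the error by the mass near the boundary. An optimal coupling, Proposition 4.1 and Markov's inequality give

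$$|\mu(D>a)-\mu'(D>a)|\le C\tau^\kappa+w/\tau.$$

Take $\tau=\sqrt w$, integrate over $a\in[0,1]$, and rename the constants. ∎

### Theorem 3.2 in the main paper

*Proof.* (a) Every $W_i$ has a left inverse that is semialgebraic in its entries, and $\sigma^{-1}(s)=\log s-\log(1-s)$. Layerwise inversion gives a finite architecture $\Phi_\theta$, smooth near $\mathcal M_\theta$, with $\Phi_\theta\circ G_\theta=\mathrm{id}$. Thus $G_\theta$ is an embedding, and $x\in\mathcal M_\theta$ exactly when $\Phi_\theta(x)\in[0,1]^k$ and $G_\theta(\Phi_\theta(x))=x$. The density of $\mathbb Q_\theta$ with respect to $\mathcal H^k$ is

$$q_\theta(x)=\mathbf 1_{\mathcal M_\theta}(x)\det(J^\top J)^{-1/2},\qquad J=\nabla G_\theta(\Phi_\theta(x)).$$

Hence the optimal discriminator $q_{\theta_r}/(q_{\theta_r}+q_\theta)$ is a finite architecture with weights $(\theta_r,\theta)$. We set undefined operations to zero and clip the output to $[0,1]$. This proves the first claim.

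Given $\alpha<\log2$, choose $\delta\in(0,1)$ with $\log2+\frac12\log(1-\delta)>\alpha$. The test equal to $\delta$ on $\mathcal M_\theta$ and to $1$ elsewhere shows that

$$\mathrm{JSD}(\mathbb P_r,\mathbb Q_\theta)\ge\log2+\tfrac12\log(1-\delta)+\tfrac12\mathbb P_r(\mathcal M_\theta)\log\delta.$$

So $\mathrm{JSD}\le\alpha$ bounds $\mathbb P_r(\mathcal M_\theta)$ below by a positive constant. Since $q_{\theta_r}$ is bounded, the same is true of $\mathcal H^k(\mathcal M_r\cap\mathcal M_\theta)$.

(b) Let Assumption B hold. Take $Y$ as in (i) for the sigmoid and as in (ii) for the SiLU. Write $G_{\theta_r}=\Psi\circ Y$, where $\Psi$ is the rest of the network. For $u\in\mathbb R^d$, the map $\Psi(Y+u)$ is obtained by changing one bias vector. Let $\mathbb Q_u$ be its law. Applying (2) to the class $\{D\circ\Psi:D\in\mathcal F\}$ gives

$$d_{\mathcal F}(\mathbb P_r,\mathbb Q_u)\le C|u|^\kappa.$$

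Consider the leading $(k+1)\times(k+1)$ minor of $\nabla\Psi$. It is analytic in the point and the parameters. By Assumption A, it is nonzero when the matrices in $\Psi$ have ones on the diagonal and zeros elsewhere. So for almost every $\theta_r$, the first $k+1$ coordinates of $\Psi$ form a submersion outside a null set. The projection of $\mathcal M_r$ to $\mathbb R^{k+1}$ is null, and therefore $\Psi^{-1}(\mathcal M_r)$ is null.

By Fubini's theorem, for almost every $u$ the set $Z_u=\{z\in[0,1]^k:\Psi(Y(z)+u)\in\mathcal M_r\}$ is null. For such $u$ we have $\mathbb Q_u(\mathcal M_r)=0$, so the divergence is $\log2$. The intersection of the two supports is a Lipschitz image of $Z_u$, so it is $\mathcal H^k$-null. Any sequence of such $u$ tending to $0$ proves (b). ∎

### Corollary 3.1 in the main paper

*Proof.* Let $u_i$ be the shift defining $\theta_i$. The two empirical distributions are images under $\Psi$ of empirical distributions of $Y$ and $Y+u_i$. The Wasserstein distances of the latter to $\mu$ converge almost surely to $0$ and $|u_i|$. Apply (2) to each and use the triangle inequality. The last assertion follows from $\mathbb Q_{u_i}(\mathcal M_r)=0$. ∎

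### Proposition 4.1 in the main paper

The proof has five parts. We place a hypothetical sequence of counterexamples in an ordered field of germs, one gate at a time. The invariant we maintain is that no limit of the quantities computed so far determines a certain hidden coordinate $\lambda$.

The use of differential forms and residues follows Rosenlicht (1969) and Ax (1971). The field extensions adapt classical arguments for Hardy fields (Robinson, 1972; Rosenlicht, 1983). Van den Dries, Macintyre and Marker (1997) used valuation theory to prove an asymptotic non-invertibility result for exp-log functions of one variable. Besides basic valuation theory and quantifier elimination for real closed fields, we use the following result.

> **Ax's theorem** (Ax, 1971, Theorem 3). In a differential field of characteristic zero with constant field $\mathcal C_0$, let $u_i\ne0$ and $u_i'=\ell_i'u_i$ for $1\le i\le j$. If $\ell_1,\dots,\ell_j$ are linearly independent over the rationals modulo $\mathcal C_0$, then $\mathcal C_0(\ell_1,\dots,\ell_j,u_1,\dots,u_j)$ has transcendence degree at least $j+1$ over $\mathcal C_0$.

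#### Part 1: reduction to a curve

In case (ii), put $l=L$. We restrict $z$ to lines $z_0+tv^{(0)}$ with $z_0\perp v^{(0)}$, where $v^{(0)}\ne0$ is chosen below. To cover the cube, it suffices to take $z_0$ in a bounded set and $t$ in a compact interval $I$.

List the neurons of the first $l$ layers in order as $s_1,\dots,s_N$. The preactivation $\ell_j$ is an affine function of $t,s_1,\dots,s_{j-1}$, and only its constant term can depend on $z_0$. Put $\varepsilon_j=1$ for the sigmoid and $\varepsilon_j=\ell_j$ for the SiLU, and let $\pi_j=\varepsilon_j-s_j$. Along each line,

$$\pi_j(1+e^{\ell_j})=\varepsilon_j,\qquad s_j=\pi_je^{\ell_j}.\tag{3}$$

Regard $\ell_j$ and $\pi_j$ as affine functions on $(t,s)$-space $\mathbb R^{N+1}$. We choose a direction $v=(1,v^{(1)},\dots,v^{(l)})$ in this space, with one block for each layer.

For the SiLU, take $v^{(l)}=0$. For the sigmoid, take $v^{(l)}\in\ker W_{l+1}$ with no zero entry. This is possible because, by the condition on minors, the kernel lies in no coordinate hyperplane. Now choose $v^{(0)},\dots,v^{(l-1)}$ so that:

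- **(V1)** the numbers $\partial_v\ell_1,\dots,\partial_v\ell_N$ are linearly independent over the rationals;
- **(V2)** $\partial_v\pi_j\ne0$ for every $j$.

The numbers in (V1) are the entries of the vectors $W_iv^{(i-1)}$, $i\le l$. By Assumption B, the two conditions exclude only countably many hyperplanes.

Take linear coordinates $(x_1,\dots,x_N,\lambda)$ with $\partial_vx_i=0$ and $\partial_v\lambda=1$. Let $\gamma(t)\in\mathbb R^N$ be the $x$-part of $(t,s(t))$. Since $\partial_vY=0$, the vector $Y$ is a surjective affine function of $x$, and this function does not depend on $z_0$. It maps a ball of radius $O(\tau)$ onto a set containing the corresponding ball of radius $\tau$. By Fubini's theorem, it suffices to prove, for every $\{0,1\}$-valued architecture on $\mathbb R^N$, that

$$\big|\{t\in I:\ D\text{ is not constant on }B(\gamma(t),\tau)\}\big|\le C\tau^\kappa\qquad(0<\tau<1),\tag{4}$$

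uniformly in $D$ and $z_0$.

Suppose that (4) fails for some architecture. For each $\nu\ge1$, choose $D_\nu$, a curve $\gamma_\nu$ and $\tau_\nu\in(0,1)$ such that the set $S_\nu$ in (4) has measure greater than $\nu\tau_\nu^{1/\nu}$. Then $\tau_\nu\to0$. We usually omit the index $\nu$ on $\tau$ and $\gamma$. Each derivative of $\gamma$ is bounded near $I$, uniformly in $\nu$.

#### Part 2: germs along the curve

Call a subset of $\mathbb N\times I$ *thin* if, for some $c>0$ and all large $\nu$, its $\nu$-th slice has outer measure at most $\tau^c$. Finite unions of thin sets are thin, and $S=\bigcup_\nu\{\nu\}\times S_\nu$ is not thin. Fix an ultrafilter on $\mathbb N\times I$ that contains $S$ and no thin set. We say that a property holds for *most* $(\nu,t)$ if it holds on a member of this ultrafilter. For each $\nu_0$, most pairs have $\nu>\nu_0$.

**Lemma 6.1.** *Let $T$ belong to the ultrafilter, and let $c>0$. For most $(\nu,t)$ there is $(\nu,t')\in T$ with $\tau^{2c}\le|t'-t|\le\tau^c$.*

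*Proof.* In each slice, the points of $T$ with no such neighbour meet every interval of length $\tau^c$ in a set of diameter at most $\tau^{2c}$. They therefore form a thin set. ∎

Let $\mathcal A$ be the ring of functions $h(\nu,t)$ on $\mathbb N\times\mathbb R$ with the following property. For every $r$ and $c>0$, and for most $(\nu,t)$, the function $h(\nu,\cdot)$ is smooth on $(t-\tau^c,t+\tau^c)$, and its derivatives of orders $0,\dots,r$ are bounded there by $\tau^{-c}$.

Call $h\in\mathcal A$ *negligible* if, for some $c>0$, we have $|h(\nu,t)|\le\tau^c$ for most $(\nu,t)$. By the ultrafilter property, the negligible elements form a prime ideal.

This ideal is closed under $d/dt$. Indeed, suppose that $|h|\le\tau^{4c}$ on a member $T$ of the ultrafilter. Lemma 6.1 and Taylor's formula, with $|h''|\le\tau^{-c/2}$, give $|h'|\le2\tau^{2c}+\tau^{c/2}$ at most points.

Let $\mathcal C$ be the fraction field of the quotient ring. It is a differential field, and we denote its constants by $\mathcal C_0$. The elements of $\mathcal A$ that depend only on $\nu$ give a subfield $R_0\subseteq\mathcal C_0$. It contains $\mathbb R$ and the coefficients of all the $\ell_j$. The functions $t$, $s_j$ and $e^{\ell_j}$ along our lines define elements of $\mathcal C$.

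**Lemma 6.2.** *The elements $t,s_1,\dots,s_N$, and hence $x_1,\dots,x_N,\lambda$, are algebraically independent over $\mathcal C_0$.*

*Proof.* Since $t'=1$, the element $t$ is transcendental over $\mathcal C_0$. Suppose that $t,s_1,\dots,s_{j-1}$ are independent. By (V1), $\ell_1,\dots,\ell_j$ are then rationally independent modulo $\mathcal C_0$. In particular $\varepsilon_i\ne0$ for $i\le j$, so (3) gives $\pi_i\ne0$ and $e^{\ell_i}=s_i/\pi_i$. Also $e^{\ell_i}\neq0$ in $\mathcal C$, because this function is bounded away from zero. By Ax's theorem, $\mathcal C_0(t,s_1,\dots,s_j)$ has transcendence degree at least $j+1$. ∎

#### Part 3: the hidden coordinate stays hidden

Call a field $R$ *admissible* if $R_0(x)\subseteq R\subseteq\mathcal C$ and $R$ carries commuting derivations $\partial_1,\dots,\partial_N$ that extend the partial derivatives on $R_0(x)$ and satisfy

$$f'=\sum_ix_i'\,\partial_if\qquad(f\in R).\tag{5}$$

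Suppose that $\lambda$ is transcendental over $R$, and let $E$ be an algebraic closure of $R(\lambda)$. Setting $\partial_i\lambda=0$, $\partial_\lambda R=0$ and $\partial_\lambda\lambda=1$ gives $N+1$ commuting derivations of $E$. We use the corresponding exterior calculus in $dx_1,\dots,dx_N,d\lambda$. A *form over $R$* has coefficients in $R$ and no $d\lambda$ term. Define the closed forms

$$\omega_j=\frac{ds_j}{s_j}-\frac{d\pi_j}{\pi_j}-d\ell_j.$$

The form $\omega_j$ involves only $dt,ds_1,\dots,ds_j$, and its $ds_j$ coefficient is $\varepsilon_j/(s_j\pi_j)\ne0$. So $dt,\omega_1,\dots,\omega_N$ is a basis of the 1-forms. Let $X$ be the vector field with $Xt=1$ and $\omega_j(X)=0$ for all $j$. Its coefficients lie in $R_0(x,\lambda)$. By (3) and (5), $X$ agrees with $d/dt$ on $R(\lambda)$.

Call an admissible field $R$ *blind* if $\lambda$ is transcendental over $R$ and every $H\in E$ with $XH=0$ satisfies $dH=0$.

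**Lemma 6.3.** *Let $R$ be blind.*

*(a) Suppose that a nonzero 1-form $\omega$ satisfies $\omega(X)=0$ and $d\omega=\eta\wedge\omega$. Then $\omega=g\sum_jc_j\omega_j$ for some $g,c_j\in E$ with $dc_j=0$ and $Xg=\eta(X)g$.*

*(b) Suppose that $dc_j=0$ for all $j$ and that some $c_j\ne0$. Then $\rho=\sum_jc_j\omega_j(\partial_\lambda)$ is neither of the form $\partial_\lambda h$ nor of the form $\partial_\lambda h/h$ with $h\in E$. In particular, $\rho\ne0$.*

*(c) Let $\eta,\zeta$ be 1-forms over $R$ with $d\eta=0$ and $d\zeta=\eta\wedge\zeta$. If $y\in E$ satisfies $Xy=y\eta(X)+\zeta(X)$, then $dy=y\eta+\zeta$, and $y$ is algebraic over $R$.*

*Proof.* (a) Write $\omega=\sum g_j\omega_j$. Contracting $d\omega=\eta\wedge\omega$ with $X$ gives $Xg_j=\eta(X)g_j$. Let $g$ be one of the nonzero $g_j$, and put $c_j=g_j/g$. Then $Xc_j=0$, so $dc_j=0$.

(b) The kernel of $\partial_\lambda$ in $E$ is the algebraic closure $\widetilde R$ of $R$. Hence

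$$\rho=\sum_jc_j\Big(\frac{\partial_vs_j}{s_j}-\frac{\partial_v\pi_j}{\pi_j}-\partial_v\ell_j\Big)\in\widetilde R(\lambda).$$

By (V2), each $\pi_j$ has degree one in $\lambda$. The $2N$ affine functions $s_j,\pi_j$ are pairwise non-proportional, so no other one vanishes at the root of $\pi_j$. Thus $\rho$ has residue $-c_j$ at this root. Its value at infinity is $-\sum c_j\partial_v\ell_j$.

If $\rho=\partial_\lambda h$, taking a trace shows that $\rho$ is the derivative of a rational function. All its residues vanish, so all $c_j=0$.

If $\rho=\partial_\lambda h/h$, taking a norm shows that a positive integer multiple of $\rho$ is the logarithmic derivative of a rational function. Then every $c_j$ is a rational number and $\sum c_j\partial_v\ell_j=0$. By (V1), all $c_j=0$. Both cases contradict the hypothesis.

(c) First let $\zeta=0$. We may assume $y\ne0$. The form $\omega=dy/y-\eta$ is closed and annihilates $X$. If it is nonzero, then (a) and blindness give $\omega=\sum c_j\omega_j$ with $dc_j=0$. But $\omega(\partial_\lambda)=\partial_\lambda y/y$, contrary to (b).

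In general, $\omega=dy-y\eta-\zeta$ annihilates $X$ and satisfies $d\omega=\eta\wedge\omega$. If it is nonzero, write it as in (a). The first case, applied to $g$, gives $\partial_\lambda g=0$. Hence $\sum c_j\omega_j(\partial_\lambda)=\partial_\lambda(y/g)$, contrary to (b). So $\omega=0$. In particular $\partial_\lambda y=0$, and $y\in\widetilde R$. ∎

**Lemma 6.4.** *The field $R_0(x)$ is blind. Let $R\subseteq R'$ be admissible fields with compatible derivations, and let $R$ be blind. Then $R'$ is blind in each of the following cases:*

*(a) $R'$ is algebraic over $R$;*

*(b) $R'=R(y)$, where $y$ is transcendental over $R$ and $dy=y\eta+\zeta$ for 1-forms $\eta,\zeta$ over $R$.*

*Proof.* If $X$ annihilates an element algebraic over an $X$-stable field, it annihilates the coefficients of its minimal polynomial. So the second condition for blindness need only be checked before passing to the algebraic closure.

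By Lemma 6.2, $\lambda$ is transcendental over $R_0(x)$, and $R_0(x,\lambda)\cap\mathcal C_0=R_0$. This proves the first claim. Case (a) is immediate, since $E$ does not change.

In case (b), the identity $d(dy)=0$ and the transcendence of $y$ give $d\eta=0$ and $d\zeta=\eta\wedge\zeta$. Suppose that $\lambda$ is algebraic over $R(y)$. Then $y$ is algebraic over $R(\lambda)$, so we may embed $R(\lambda,y)$ in $E$. Derivations extend uniquely to algebraic extensions, so (5) gives $Xy=y'=y\eta(X)+\zeta(X)$. By Lemma 6.3(c), $y$ is algebraic over $R$, a contradiction.

Thus $\lambda$ is transcendental over $R'$, and $y$ is transcendental over $E$. Let $0\ne H\in E(y)$ satisfy $XH=0$. Factor it as $H=g\prod_i(y-y_i)^{e_i}$, with $g\in E$, distinct $y_i\in E$ and nonzero integers $e_i$. Put $e=\sum e_i$. Then

$$0=\frac{XH}{H}=\frac{Xg}{g}+e\,\eta(X)+\sum_ie_i\,\frac{y_i\eta(X)+\zeta(X)-Xy_i}{y-y_i}.$$

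By uniqueness of partial fractions, each numerator in the sum vanishes, and $Xg=-e\eta(X)g$. Lemma 6.3(c) gives $d(y-y_i)=(y-y_i)\eta$ and $dg=-eg\eta$. Hence $dH=0$. ∎

#### Part 4: germs around the curve

We say that a property of $(\nu,x)\in\mathbb N\times\mathbb R^N$ holds *near $\gamma$* if, for every $c>0$ and for most $(\nu,t)$, it holds throughout $B(\gamma(t),\tau^c)$. This defines a proper filter. Let $\mathcal G$ be the ring of functions $f(\nu,x)$ that are smooth in $x$ near $\gamma$, modulo equality near $\gamma$.

If $f\in\mathcal G$ has no zeros near $\gamma$, it has constant sign on each of the relevant balls. By the ultrafilter property, it is then positive near $\gamma$ or negative near $\gamma$. The germs that depend only on $\nu$ form a field $\mathbb R^*$, which contains the weights of $D_\nu$ and all real powers of $\tau$.

A *Hardy field* will mean a subfield $K\subseteq\mathcal G$ that contains $\mathbb R^*$ and $x_1,\dots,x_N$ and is closed under all $\partial_i$. Its nonzero elements are invertible, so $K$ is ordered by pointwise comparison near $\gamma$. Quantifier elimination gives a *transfer principle*: a first-order formula that holds for elements of $K$ in its real closure also holds for their values near $\gamma$.

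Define

$$\mathcal O=\{f\in K:|f|\le\tau^{-c}\text{ for all }c>0\},\qquad \mathfrak m=\{f\in K:|f|\le\tau^c\text{ for some }c>0\}.$$

Then $\mathcal O$ is a convex valuation ring with maximal ideal $\mathfrak m$. For real $a$ and $c>0$,

$$|f|\le\tau^a\quad\Longrightarrow\quad|\partial_if|\le\tau^{a-c}.$$

Otherwise $|\partial_if|>\tau^{a-c}$ near $\gamma$, and $f$ would vary by more than $2\tau^a$ along a segment of length $\tau^{c/2}$. Hence $\partial_i$ preserves both $\mathcal O$ and $\mathfrak m$.

Restriction to the curve, $f\mapsto f(\nu,\gamma(t))$, defines a homomorphism $\mathcal O\to\mathcal C$, written $f\mapsto\bar f$. Its kernel is $\mathfrak m$. By the chain rule, the residue field $R=\mathcal O/\mathfrak m$ is admissible. We call $K$ *blind* if $R$ is blind.

The next lemma is where the algebra excludes a decision boundary that follows the curve.

**Lemma 6.5.** *Let $K$ be a blind Hardy field. Let $u\in\mathcal G$ satisfy $\partial_iu\in K$ for all $i$. Then $u$ is positive near $\gamma$, negative near $\gamma$, or zero near $\gamma$.*

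*Proof.* If all $\partial_iu$ vanish, then $u$ is constant on each of the relevant balls, and the ultrafilter selects one of the three signs.

Otherwise, renumber the coordinates so that $|\partial_1u|$ is largest. Put $r_i=\partial_iu/\partial_1u$, so that $|r_i|\le1$. The form $du/\partial_1u$ has zero exterior product with its own differential, and this identity passes to the residue field. So the nonzero form $\omega=\sum\bar r_i\,dx_i$ satisfies $\omega\wedge d\omega=0$. Hence $d\omega=\eta\wedge\omega$ for some $\eta$. Since $\omega(\partial_\lambda)=0$, Lemma 6.3(a) and (b) imply

$$\omega(X)=\sum_i\bar r_i\,x_i'\ne0\quad\text{in }\mathcal C.\tag{6}$$

Suppose that $u$ is not free of zeros near $\gamma$. Then, for some $c>0$ and for most $(\nu,t)$, it has a zero $p$ within $\tau^{4c}$ of $\gamma(t)$. By Lemma 6.1, for most $(\nu,t)$ it also has a zero $p'$ within $\tau^{4c}$ of a point $\gamma(t')$ with $\tau^{2c}\le|t'-t|\le\tau^c$.

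For most $(\nu,t)$, both zeros lie in $B(\gamma(t),\tau^{c/2})$, and on this ball $\partial_1u\ne0$, $|r_i|\le1$ and $|\nabla r_i|\le\tau^{-c/4}$. Rolle's theorem gives a point $q\in[p,p']$ with

$$\sum_ir_i(q)\,\frac{p_i'-p_i}{t'-t}=0.$$

Now $(p'-p)/(t'-t)=\gamma'(t)+O(\tau^c)$ and $r_i(q)=r_i(\gamma(t))+O(\tau^{c/4})$. So $\sum r_i(\gamma(t))\gamma_i'(t)$ is negligible, contrary to (6). ∎

**Lemma 6.6.**

*(a) $\mathbb R^*(x)$ is a blind Hardy field.*

*(b) Every blind Hardy field is contained in a real closed blind Hardy field.*

*(c) Let $K$ be a real closed blind Hardy field, and let $y\in\mathcal G$. Suppose that $\partial_iy\in K$ for all $i$, or that $y=e^f$ with $f\in K$. Then $y$ generates a blind Hardy field $K(y)$.*

*Proof.* (a) Divide a nonzero polynomial over $\mathbb R^*$ by a coefficient of largest modulus. The result $p$ has bounded coefficients and reduces to a nonzero polynomial over $R_0$. By Lemma 6.2, for every $c>0$ we have $|p(\gamma(t))|>\tau^{c/2}$ for most $(\nu,t)$. The gradient of $p$ is bounded on bounded sets, so for most $(\nu,t)$ there is no zero in $B(\gamma(t),\tau^c)$. Thus $p$ is invertible in $\mathcal G$. The same normalization shows that the residue field is $R_0(x)$, which is blind.

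(b) Let $a$ belong to the real closure of $K$, and suppose that it is the $j$-th real root of its monic minimal polynomial $P$. Assign to $a$ the germ of the $j$-th real root of the pointwise polynomial. By transfer, this root exists near $\gamma$, and the assignment preserves sums and products.

The discriminant of $P$ has no zeros near $\gamma$. So the germ is smooth, with $\partial_ia=-(\partial_iP)(a)/P'(a)$. This realizes the real closure as a Hardy field. Its residue field is algebraic over that of $K$, and Lemma 6.4(a) applies.

(c) Assume $y\notin K$. For each $a\in K$, the germ $y-a$ has a strict sign near $\gamma$. In the first case this follows from Lemma 6.5. If $y=e^f$, it is clear for $a\le0$, and for $a>0$ we apply Lemma 6.5 to $f-\log a$.

Since $K$ is real closed, every nonzero polynomial in $y$ is a product of an element of $K^\times$, linear factors $y-a$, and factors $(y-a)^2+b^2$ with $b\ne0$. All of these are invertible in $\mathcal G$. Also $\partial_iy\in Ky+K$. Hence $K(y)$ is a Hardy field.

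It remains to identify its residue field. The residue field $R$ of $K$ is real closed, and the value group of $K$ is divisible. Write $g\sim h$ if $g/h-1$ lies in the maximal ideal. There are three cases.

1. *Some $w=(y-a)/b$, with $a\in K$ and $b\in K^\times$, lies in the valuation ring and has residue $\bar w\notin R$.* The new residue field is ordered, so $\bar w$ is transcendental over $R$. The valuation of $\sum c_jw^j$, with $c_j\in K$, is therefore the least valuation of a coefficient, and the residue field is $R(\bar w)$. We have $\partial_iw=A_iw+B_i$ with $A_i,B_i\in K$. Since $\partial_iw$ lies in the valuation ring, so do $A_i$ and $B_i$. Thus $\partial_i\bar w=\bar A_i\bar w+\bar B_i$, and Lemma 6.4(b) applies.

2. *For some $a\in K$, the valuation of $y-a$ lies outside the value group of $K$.* By divisibility, the nonzero terms of $\sum c_j(y-a)^j$ have distinct valuations. So each nonzero element of $K(y)$ is $\sim c(y-a)^j$ for some $c\in K$ and integer $j$. A unit must have $j=0$, so the residue field is $R$.

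3. *Neither case occurs.* Then for each $a\in K$ there is $a_1\in K^\times$ with $y-a\sim a_1$. It follows that $(y-a)^2+b^2\sim a_1^2+b^2$ for all $b\in K$. By factorization, each nonzero element of $K(y)$ is $\sim$ an element of $K$. Again the residue field is $R$. ∎

#### Part 5: evaluating the discriminator

The inputs and weights of the sequence $D_\nu$ lie in $\mathbb R^*(x)$. We process the gates in order, and pass to a real closed blind Hardy field $K$ before each step.

A semialgebraic gate with inputs in $K$ has output in $K$, by transfer applied to its graph. For $f\in K$, Lemma 6.6(c) adjoins $e^f$, $\arctan f$ and, when $f>0$, $\log f$. When $f\le0$, the logarithm gate returns $0$. To adjoin $\operatorname{erf}f$, we first adjoin $e^{-f^2}$.

After finitely many steps, the germ $D$ of the sequence $D_\nu$ belongs to a field. Since $D(D-1)=0$, either $D=0$ near $\gamma$ or $D=1$ near $\gamma$. In particular, $D_\nu$ is constant on $B(\gamma_\nu(t),\tau_\nu)$ for most $(\nu,t)$. This contradicts the fact that $S$ belongs to the ultrafilter. So (4) holds, and Proposition 4.1 follows. ∎

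### Proposition 4.2 in the main paper

*Proof.* Write $G=(g_1,g_2)$. Then $g_1'>0$, and $g_2$ is 1-Lipschitz. Fix $M\ge3$ with $M\ge\max|g_1''|/(2\min g_1')$, where both extrema are taken over $[-1,2]$. Put $h=\tau^{2^{-j}}/M$.

Given $x_1$, run $j$ Newton steps

$$z_0=\tfrac12,\qquad z_{i+1}=z_i-\frac{g_1(z_i)-x_1}{g_1'(z_i)}.$$

Suppose that $x_1=g_1(z)$ with $|z-\frac12|\le h$. By induction, the iterates stay in $[-1,2]$ and satisfy $M|z_{i+1}-z|\le(M|z_i-z|)^2$. Hence $|z_j-z|\le\tau/3$. The set

$$U=\big\{x:\ g_1(\tfrac12-h)\le x_1\le g_1(\tfrac12+h),\ \ |x_2-g_2(z_j)|\le\tau/3\big\}$$

therefore has $\mathbb P_r(U)=2h$ and $\mathbb Q_\tau(U)=0$. The discriminator $D=\frac12(1+\mathbf 1_U)$ uses $O(j)$ gates, with $h$ and $\tau$ among its weights, and attains the value $h\log2$. Since $\mathcal W_1(\mathbb P_r,\mathbb Q_\tau)=\tau$, letting $\tau\to0$ gives $\kappa\le2^{-j}$. ∎

## References

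- Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.
- Ax, J. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268, 1971.
- Bai, Y., Ma, T. and Risteski, A. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019. arXiv:1806.10586.
- Billingsley, P. and Topsøe, F. Uniformity in weak convergence. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 7, 1–16, 1967.
- Chen, S., Li, J., Li, Y. and Meka, R. Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*, 2022. arXiv:2201.07206.
- van den Dries, L., Macintyre, A. and Marker, D. Logarithmic-exponential power series. *J. London Math. Soc.* 56, 417–434, 1997.
- Goodfellow, I. et al. Generative adversarial nets. *NIPS*, 2014.
- Lezeau, P. and Lotz, M. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.
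- Liu, S., Bousquet, O. and Chaudhuri, K. Approximation and convergence properties of generative adversarial learning. *NIPS*, 2017.
- Lui, K. Y. C., Cao, Y., Gazeau, M. and Zhang, K. S. Implicit manifold learning on generative adversarial networks. arXiv:1710.11260, 2017.
- Petersen, P., Raslan, M. and Voigtlaender, F. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21, 2021. arXiv:1806.08459.
- Robinson, A. On the real closure of a Hardy field. In *Theory of Sets and Topology*, 1972.
- Rosenlicht, M. On the explicit solvability of certain transcendental equations. *Publ. Math. IHÉS* 36, 15–22, 1969.
- Rosenlicht, M. Hardy fields. *J. Math. Anal. Appl.* 93, 297–311, 1983.
- Yarotsky, D. Elementary superexpressive activations. *ICML*, 2021. arXiv:2102.10911.
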